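\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lm}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\T}{\theta}
\newcommand{\V}{\vartheta}
\newcommand{\ep}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}

\title{Large deviations of residual-based normality tests\\ and the information matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

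\begin{abstract}
Normality tests for time series innovations are usually calibrated as if the residuals were independent. This paper examines that practice at exponentially small significance levels. We consider correctly specified location-scale models that start from known values, have a free scale parameter, are fitted by Gaussian likelihood on a compact set, and satisfy smoothness, stability and identifiability conditions. The empirical distribution of the standardized residuals then obeys the same large deviation principle as for an i.i.d.\ normal sample. For smooth statistics whose i.i.d.\ tail is governed by a single regular distribution, the ratio of the two tail probabilities converges to a determinant that measures the failure of the information matrix equality at that distribution. The ratio is one for the threshold MA(1) model and $(1+\kappa_4/2)^{-(p+q)/2}$ for finite-variance GARCH$(p,q)$ models, where $\kappa_4$ is the excess kurtosis of the governing distribution. The double autoregressive model is also treated. Finally, we obtain the exact, positive tail exponent of the studentized information matrix test for the scale element, and show that the exponent of the Jarque--Bera test is zero.
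\end{abstract}

\section{Introduction}\label{Sec:intro}

The usual way to check that the innovations of a time series model are normal is to fit the model and give the residuals to a test designed for i.i.d.\ data. The validity of this practice has been studied by \cite{pierce} and \cite{kilian} for autoregressions, by \cite{kulperger} for GARCH models and by \cite{neumeyer} for nonparametric AR-ARCH models. \cite{koul} describe how estimation affects the residual empirical process. More recently, \cite{liu} turned the information matrix (IM) test of \cite{white} into a normality test, and derived its chi-square limit for threshold moving average (TMA), GARCH and double autoregressive (DAR) models. In their simulations it beat the Jarque--Bera (JB) test against light-tailed alternatives.

These results concern convergence in distribution. They do not tell whether a very small p-value computed from residuals is of the right order. For the same reason they cannot be used to compare tests at a fixed alternative in the sense of \cite{bahadur}, since that comparison needs null probabilities of order $e^{-cn}$. For i.i.d.\ data such probabilities have been studied extensively; see \cite{nikitin}, \cite{arcones} for normality tests with estimated parameters, and \cite{shao} for self-normalized sums. For time series there are sharp large deviations for Gaussian quadratic forms \citep{bercu} and moderate deviations for the Durbin--Watson statistic \citep{bitseki}. We know of no large deviation theorem for the empirical distribution of residuals from a fitted nonlinear model. The standard expansions of residual statistics do not give one, because they are allowed to fail on events far more likely than the event of interest.

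This paper supplies such a theory for correctly specified models with known starting values and a free scale parameter, under the regularity conditions {\bf A1}--{\bf A5} below. First, the exponent does not depend on the model: standardized residuals satisfy the same large deviation principle as a standardized normal sample. Second, the constant in front of the exponential does depend on the model. Suppose that a smooth statistic $T_n$ of a normal sample becomes large mainly because the sample resembles one distribution $\nu$ (conditions {\bf C1} and {\bf C2}). Then
\[
\frac{\PP(T_n(\text{residuals})\ge x_n)}{\PP(T_n(\text{i.i.d.\ normal sample})\ge x_n)}\longrightarrow
\Big(\frac{\det\cJ_\nu}{\det\cI^\circ_\nu}\Big)^{1/2},
\]
where $\cJ_\nu$ is the Hessian form of the information matrix when the innovations follow $\nu$, and $\cI^\circ_\nu-\cJ_\nu$ is a centered version of White's discrepancy matrix. So the discrepancy on which the IM test is built also determines the error of the i.i.d.\ calibration in the far tail. Third, we find the tail exponent, and hence the Bahadur slope, of the studentized IM test for the scale element. It is positive, whereas that of the JB test is zero.

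Three known ideas enter the proofs. One is Le Cam's discretization of an estimator. Another is to describe the law of an estimator through the law of the score near zero, as in \cite{skovgaard} and \cite{jensen}. The third is the variational treatment of self-normalization in \cite{shao}. The additional step is to condition on the unordered standardized residuals. After a change of measure the rare event depends only on this conditioning, while the score is a statistic of a random permutation and behaves typically.

Section \ref{Sec:2} gives the assumptions and the general theorems. Section \ref{Sec:3} treats the three models of \cite{liu}, and Section \ref{Sec:4} concludes. The proofs are collected in the Appendix.

\section{Main results}\label{Sec:2}

Suppose that
\begin{equation}\label{model}
X_t=\mu_t(\T_0)+\sigma_t(\T_0)e_t,\qquad 1\le t\le n,
\end{equation}
where $\mu_t(\T)$ and $\sigma_t(\T)>0$ are known measurable functions of $\T$ and $X_1,\dots,X_{t-1}$. In particular, the starting values of any recursion are known. The parameter space $\Theta\subset\R^d$ is compact and convex, and $\T_0$ is an interior point. Probabilities are computed under the null hypothesis that the $e_t$ are i.i.d.\ $N(0,1)$. Put
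\[
\ep_t(\T)=\frac{X_t-\mu_t(\T)}{\sigma_t(\T)},\qquad L(\T)=-\sum_{t=1}^n\Big(\log\sigma_t(\T)+\frac12\ep_t(\T)^2\Big).
\]
Let $\hat\T$ be any measurable maximizer of $L$ over $\Theta$, and let $\hat e=\ep(\hat\T)\in\R^n$ be the residual vector. The score is
\begin{equation}\label{score}
\pa L=\sum_{t=1}^n w_tH(\ep_t),\qquad w_t=(a_t,b_t)=\Big(\frac{\pa\mu_t}{\sigma_t},\ \pa\log\sigma_t\Big),\qquad H(z)=(z,\ z^2-1)',
\end{equation}
where $\pa$ denotes differentiation in the parameter, so that $w_t$ is a $d\times2$ matrix.

For $e\in\R^n$, let $\nu_e$ be its empirical distribution, $\bar e$ and $s(e)$ the mean and standard deviation of $\nu_e$, and $e^*=(e-\bar e)/s(e)$. Thus $e^*$ lies on the sphere $\Sn=\{z:\sum z_t=0,\ \sum z_t^2=n\}$; it is an arbitrary point of $\Sn$ if $s(e)=0$. Throughout, $Z$ is a vector of $n$ i.i.d.\ $N(0,1)$ variables, $|\cdot|$ is the Euclidean norm, and $A^\eta$ is the closed $\eta$-neighborhood of a set $A$. The letters $c,C$ denote positive constants, and $\ell$ denotes a fixed power of $\log n$; all three may change from line to line. We write $\nu(f)=\int f\,d\nu$, and $\KL(\nu)$ for the Kullback--Leibler divergence of $\nu$ from $N(0,1)$. A law is \emph{standardized} if it has mean zero and variance one. Let $\cP$ be the set of standardized laws that have a density, support $\R$ and a finite fourth moment, with the Wasserstein distance $W_4$.

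A large deviation makes the innovations look non-normal, so the assumptions must describe the model under non-normal inputs. Let $x(e,\T)$ be the series that (\ref{model}) produces from the inputs $e$ and the parameter $\T$. Along this series define
\[
\xi_t(\T,\V)=\Big(\log\frac{\sigma_t(\T)}{\sigma_t(\V)},\ \frac{\mu_t(\T)-\mu_t(\V)}{\sigma_t(\T)}\Big),\qquad \V\in\Theta .
\]
This is a function of $e_1,\dots,e_{t-1}$, and its $\V$-derivative at $\V=\T$ is $-(b_t,a_t)$. Let $\xi_t^{(k)}$ be the same quantity for the model restarted $k$ steps earlier, that is, $\xi_{k+1}$ evaluated at $(e_{t-k},\dots,e_{t-1})$. For $t\le k$ put $\xi_t^{(k)}=\xi_t$. The norm $\|\cdot\|_{C^2}$ is taken in $\V\in\Theta$.

\begin{enumerate}
\item[\bf A1.] $\mu_t$ and $\sigma_t$ are three times continuously differentiable on $\Theta$. For $j=1,2,3$, all $\T\in\Theta$ and all data,
\[
|\pa^j\log\sigma_t|\le Ct^C,\qquad |\pa^j\mu_t|/\sigma_t\le Ct^C\big(1+\max_{s<t}|\ep_s(\T)|\big).
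\]
\item[\bf A2.] Each $\nu\in\cP$ has a $W_4$-neighborhood $U$, among all laws with four moments, and constants $c,C$ with the following property. Let $\T\in\Theta$, $B\ge2$ and $0\le2j\le k<t$. Suppose that the conditional law of $e_s$ given its past lies in $U$ for $s<t-j$, and that $|e_s|\le B$ for $t-j\le s<t$. Then
\[
\PP\big(\|\xi_t-\xi_t^{(k)}\|_{C^2}>B^{Cj}e^{-ck}\big)\le Ce^{-ck},
\]
and $\E|w_t|^3\le C$ if $j=0$.
\item[\bf A3.] For each $t$ and $\T$, the map $(\T,e)\mapsto\xi_t(\T,\cdot)\in C^2(\Theta)$ is continuous at $(\T,e)$ for Lebesgue almost every $e$.
\end{enumerate}
For i.i.d.\ inputs with law $\nu\in\cP$, {\bf A2} and the Borel--Cantelli lemma show that $\xi_{k+1}$ evaluated at $(e_{-k},\dots,e_{-1})$ converges almost surely in $C^2(\Theta)$. We denote this stationary version by $\xi$, and its weights by $w=(a,b)$.
\begin{enumerate}
\item[\bf A4.] For all $\nu\in\cP$ and $\T,\V\in\Theta$, if $\xi(\T,\V)=0$ a.s., then $\V=\T$.
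\item[\bf A5.] There is a vector $v_\T$, continuous in $\T$, with $v_\T'w_t=(0,1)$ for all $t$ and all data. For all $\nu\in\cP$ and $\T\in\Theta$, the only vectors $u$ for which $u'w$ is a.s.\ constant are the multiples of $v_\T$.
\end{enumerate}
Condition {\bf A2} says that the model forgets its remote past geometrically. Condition {\bf A5} says that the scale of the innovations is a free parameter and that every other parameter direction acts on the dynamics.

\begin{theorem}\label{thm_ldp}
(a) Under {\bf A1}, for all large $n$ and every Borel set $A\subset\Sn$,
\[
\PP(\hat e^*\in A)\le n^C\,\PP\big(Z^*\in A^{n^{-8}}\big)+e^{-cn\log n}.
\]
(b) Under {\bf A1}--{\bf A5}, $\nu_{\hat e^*}$ satisfies the large deviation principle in the weak topology, at speed $n$, with the good rate function
\[
I(\nu)=\KL(\nu)+\tfrac12\{1-\nu(z^2)\}\quad\text{if }\nu(z)=0\text{ and }\nu(z^2)\le1,\qquad I(\nu)=\infty\quad\text{otherwise}.
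\]
\end{theorem}

Apart from the constraint on the mean, $I$ is the rate function for the coordinates of a uniform point on a sphere \citep{benarous}. It involves neither the model nor $\T_0$.

The model appears at the next order. For $\nu\in\cP$ let $\kappa_3=\nu(z^3)$ and $\kappa_4=\nu(z^4)-3$. Using the stationary weights at $\T_0$ under $\nu$, define
\begin{equation}\label{rho}
\begin{gathered}
\cJ_\nu=\E(aa'+2bb'),\qquad
\cI^\circ_\nu=\cJ_\nu+\kappa_3\{\cov(a,b)+\cov(b,a)\}+\kappa_4\,\var(b),\\
\rho(\nu)=\big(\det\cJ_\nu/\det\cI^\circ_\nu\big)^{1/2}.
\end{gathered}
\end{equation}
The Appendix shows that both matrices are positive definite and that $\rho$ is continuous on $\cP$.

Call a statistic $T_n$ on $\R^n$ \emph{invariant} if $T_n(e)=T_n(e^*)$ and $T_n$ is symmetric in the coordinates. Let $T_n$ be real-valued and invariant, let $x_n$ be thresholds, and let $\cK\subset\cP$ be compact. The next two conditions do not involve the time series model.
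\begin{enumerate}
\item[\bf C1.] For some $\eta_0>0$, $T_n$ is twice continuously differentiable on the set where $\|e\|_\infty<5\log n$ and $W_4(\nu_e,\cK)<\eta_0$. On this set,
\[
\text{(a)}\ \ n\|\nabla T_n\|_\infty+n\|\nabla^2T_n\|_{\rm op}\le\ell,\qquad\qquad\text{(b)}\ \ n|\nabla T_n|^2\ge1/\ell .
\]
\item[\bf C2.] Let $E_n=\{z\in\Sn:T_n(z)\ge x_n\}$ and $p_n=\PP(Z^*\in E_n)$. Then $p_n\ge e^{-Cn}$ for large $n$, and for all $\eta,q>0$,
\[
\PP\Big(Z^*\in E_n^{\,n^{-8}},\ \text{and }\ \|Z^*\|_\infty>\log n\ \text{ or }\ W_4(\nu_{Z^*},\cK)>\eta\Big)=O(n^{-q}p_n).
\]
\end{enumerate}
Condition {\bf C2} says that a normal sample which is rejected has no gross outlier and resembles a member of $\cK$.

\begin{theorem}\label{thm_main}
Under {\bf A1}--{\bf A5}, {\bf C1} and {\bf C2}, every limit point of
\[
\PP(T_n(\hat e)\ge x_n)\big/\PP(T_n(Z)\ge x_n)
\]
lies in $[\min_\cK\rho,\ \max_\cK\rho]$. In particular the ratio converges if $\rho$ is constant on $\cK$, and it converges to $\rho(\nu)$ if $\cK=\{\nu\}$.
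\end{theorem}

\begin{remark}
When the innovations follow $\nu$, the expected negative Hessian of the Gaussian log-likelihood is $\cJ_\nu$. The variance of the score exceeds it by $\kappa_3\E(ab'+ba')+\kappa_4\E(bb')$, which is the discrepancy that the IM test estimates. The matrix $\cI^\circ_\nu-\cJ_\nu$ is the same expression with covariances in place of second moments. Determinant comparisons of the two information matrices have been proposed as specification tests by \cite{golden}. Here such a ratio arises as the limit of a ratio of null probabilities.
\end{remark}

We now turn to the IM test itself. In the models of Section \ref{Sec:3}, the element of White's matrix in the scale direction $v_\T$ is $\sum_tH_4(\ep_t)$, where $H_4(z)=z^4-6z^2+3$. This is the element that \cite{liu} selected by simulation for the TMA(1) model. We compute it from standardized residuals and studentize it by its sum of squares:
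\[
\mathrm{IM}_n=\frac{\{\sum_tH_4(\hat e_t^*)\}^2}{\sum_tH_4(\hat e_t^*)^2}=n\,\tau(\nu_{\hat e^*}),\qquad \tau(\nu)=\frac{\nu(H_4)^2}{\nu(H_4^2)},
\]
with $\tau=0$ when the denominator is zero or infinite. The JB statistic is $\mathrm{JB}_n=n(\hat\kappa_3^2/6+\hat\kappa_4^2/24)$, where $\hat\kappa_3,\hat\kappa_4$ are computed from $\nu_{\hat e^*}$. For $0<x<1$ put
\[
R(x)=\inf\{\KL(\nu):\ \nu\text{ standardized},\ \tau(\nu)\ge x\},
\]
and let $\cK_x$ be the set of minimizers.

\begin{theorem}\label{thm_im}
Suppose that {\bf A1}--{\bf A5} hold.

(a) $R$ is finite, positive and continuous on $(0,1)$. For $0<x<1$, the set $\cK_x$ is a nonempty compact subset of $\cP$, and {\bf C1}, {\bf C2} hold for $T_n(e)=\tau(\nu_{e^*})$, $x_n=x$ and $\cK=\cK_x$. Hence Theorem \ref{thm_main} applies to $\PP(\mathrm{IM}_n\ge nx)$. Moreover,
\[
n^{-1}\log\PP(\mathrm{IM}_n\ge nx)\to-R(x).
\]

(b) As $x\downarrow0$, $R(x)=x/2-(2\sqrt6+o(1))x^{3/2}$, and $\kappa_4(\nu)=-(1+o(1))\sqrt{24x}$ uniformly over $\nu\in\cK_x$.

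(c) For every $x>0$, $n^{-1}\log\PP(\mathrm{JB}_n\ge nx)\to0$.
\end{theorem}

\begin{remark}
Consider any alternative under which $\mathrm{IM}_n/n$ converges in probability to some $x\in(0,1)$ and $\mathrm{JB}_n/n$ is bounded in probability. By Theorem \ref{thm_im}, $-2n^{-1}\log(\text{p-value})$ tends in probability to $2R(x)>0$ for the IM test and to zero for the JB test. The Bahadur efficiency of JB relative to IM is therefore zero. Part (b) shows that, for small $x$, false rejections of the IM test come from samples with light tails. These statements concern vanishing levels, and they do not rank the tests at a fixed level such as the one used in the simulations of \cite{liu}.
\end{remark}

\section{Applications}\label{Sec:3}

For each of the three models we specify the starting values and the parameter space, and we evaluate $\rho$. In each case $\Theta$ is compact and convex, with $\T_0$ in its interior.

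\subsection{Threshold MA(1) model}\label{Sec:3_1}
Let
\[
X_t=\big(\phi+\psi\,1\{X_{t-1}\le u\}\big)\sigma e_{t-1}+\sigma e_t,\qquad X_0=e_0=0,
\]
where the threshold $u$ is known and $\T=(\phi,\psi,\sigma^2)'$. Assume that $|\phi|<1$, $|\phi+\psi|<1$ and $\sigma^2>0$ on $\Theta$.

\begin{theorem}\label{thm_tma}
This model satisfies {\bf A1}--{\bf A5}, and $\rho\equiv1$. In particular, for $0<x<1$,
\[
\PP(\mathrm{IM}_n\ge nx)\big/\PP(\tau(\nu_{Z^*})\ge x)\to1 .
\]
\end{theorem}

\subsection{GARCH model}\label{Sec:3_2}
Let
\[
X_t=\sigma_te_t,\qquad\sigma_t^2=\omega+\sum_{i=1}^p\alpha_iX_{t-i}^2+\sum_{j=1}^q\beta_j\sigma_{t-j}^2,\qquad X_t=\sigma_t=0\ \ (t\le0),
\]
with $p\ge1$ and $\T=(\omega,\alpha_1,\dots,\alpha_p,\beta_1,\dots,\beta_q)'$. Assume that on $\Theta$ all coordinates are positive, $\sum\alpha_i+\sum\beta_j<1$, and the polynomials $\sum\alpha_iz^i$ and $1-\sum\beta_jz^j$ have no common root. The last requirement is automatic when $p=1$.

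\begin{theorem}\label{thm_garch}
This model satisfies {\bf A1}--{\bf A5}, and
\[
\rho(\nu)=(1+\kappa_4/2)^{-(p+q)/2}.
\]
\end{theorem}

The factor depends on the number of dynamic parameters but not on their values. By Theorem \ref{thm_im}(b), all limit points of $\PP(\mathrm{IM}_n\ge nx)/\PP(\tau(\nu_{Z^*})\ge x)$ are of the form $1+\frac12(p+q)\sqrt{6x}+o(\sqrt x)$ as $x\downarrow0$. For small fixed $x$, the i.i.d.\ calibration therefore understates the tail probability of the IM statistic by a factor that does not tend to one.

\subsection{First-order DAR model}\label{Sec:3_3}
Let
\[
X_t=\phi X_{t-1}+e_t\sqrt{\omega+\alpha X_{t-1}^2},
\]
where $X_0$ is a given number and $\T=(\phi,\omega,\alpha)'$. Assume that $\omega>0$, $\alpha>0$ and $\phi^2+\alpha<1$ on $\Theta$.

\begin{theorem}\label{thm_dar}
This model satisfies {\bf A1}--{\bf A5}. Let $X$ have the stationary law at $\T_0$ under $\nu$, and put $f=X/\sqrt{\omega_0+\alpha_0X^2}$. Then
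\[
\rho(\nu)=\Big(1+\frac{\kappa_4}2-\frac{\kappa_3^2\,\cov(f,f^2)^2}{2\,\E(f^2)\,\var(f^2)}\Big)^{-1/2}.
\]
\end{theorem}

\section{Concluding remarks}\label{Sec:4}

Under {\bf A1}--{\bf A5}, fitting a time series model by Gaussian likelihood leaves the large deviation rate function of the standardized empirical distribution unchanged. For statistics satisfying {\bf C1} and {\bf C2}, it multiplies the tail probability by a bounded factor determined by the two information matrices.

The theory has three limits. The starting values must be known. This should not be regarded as a harmless convention: a stationary GARCH variance has a power tail, so a wrong starting value can spoil the first residuals with a probability that is not exponentially small. The constant $\rho$ is obtained only for smooth statistics, although Theorem \ref{thm_ldp} needs no such smoothness. Finally, IM statistics with time-varying weights, or with a variance estimate that involves the scores, are not symmetric in the residuals and are not covered by Theorems \ref{thm_main} and \ref{thm_im}. Their exponents would give a criterion for choosing among the elements of White's matrix, and we leave them open.

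\section{Appendix}

\subsection{Proofs for Section \ref{Sec:2}}

Under the parameter $\T$ the data have density $(2\pi)^{-n/2}e^{L(\T)}$, and they are distributed as $x(Z,\T)$. Hence, for every $\T\in\Theta$ and every Borel set $E$ of data vectors,
\begin{equation}\label{com}
\PP(X\in E)=\E\big[\Lambda_\T\,1\{x(Z,\T)\in E\}\big],\qquad\Lambda_\T=e^{L(\T_0)-L(\T)} .
\end{equation}
On the right, $L$ is evaluated on $x(Z,\T)$, and for this series $\ep(\T)=Z$. All assertions below are for large $n$.

\begin{lm}\label{lm_net}
Under {\bf A1} there is a set $\Gamma_n\subset\Theta$ of at most $n^C$ points with the following property. If $\|\ep(\T)\|_\infty\le n$ and $L(\V)\ge L(\T)-n$, then the point $\tilde\V\in\Gamma_n$ nearest to $\V$ satisfies
\[
|\tilde\V-\V|\le n^{-10},\qquad\|\ep(\tilde\V)-\ep(\V)\|_\infty\le n^{-10},\qquad|L(\tilde\V)-L(\V)|\le1/2 .
\]
\end{lm}
\begin{proof}
By {\bf A1}, $|\log\sigma_t(\T)-\log\sigma_t(\V)|\le Cn^C$, so the hypothesis gives $|\ep(\V)|^2\le n^C$. Since $\pa\ep_t=-(a_t+b_t\ep_t)$, we have $|\pa\ep_t|\le n^C(1+\|\ep\|_\infty)$ and $|\pa L|\le n^C(1+\|\ep\|_\infty)^2$ on $\Theta$. By Gronwall's inequality along segments, an $n^{-K}$-net of $\Theta$ with $K$ large has the required property.
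\end{proof}

\noindent{\bf Proof of Theorem \ref{thm_ldp}(a)}\\
Let $\tilde\T\in\Gamma_n$ be nearest to $\hat\T$, and put $\tilde e=\ep(\tilde\T)$. Except with probability at most $2ne^{-n^2/2}$ we have $\|\ep(\T_0)\|_\infty\le n$. In that case Lemma \ref{lm_net} and $L(\hat\T)\ge L(\T_0)$ give $\Lambda_{\tilde\T}\le2$ and $\|\tilde e-\hat e\|_\infty\le n^{-10}$. Summing (\ref{com}) over the possible values of $\tilde\T$ yields
\[
\PP(\tilde e\in A,\ \Lambda_{\tilde\T}\le2)\le n^C\,\PP(Z\in A)\qquad\text{for every Borel }A\subset\R^n .
\]
Also $\PP(s(Z)<1/n)\le n^{-(n-1)/2}$, and $|\tilde e^*-\hat e^*|\le2|\tilde e-\hat e|/s(\tilde e)$. Therefore
\begin{equation}\label{fine}
\Lambda_{\tilde\T}\le2\quad\text{and}\quad|\tilde e^*-\hat e^*|\le n^{-8}\qquad\text{except with probability }e^{-cn\log n}.
\end{equation}
The last two displays prove the assertion. \hfill$\Box$\\

From now on {\bf A1}--{\bf A5} are in force. Given that $Z^*$ is a rearrangement of $z\in\Sn$, the vector $Z$ has the law of $\bar Z+s(Z)\pi z$. Here $\pi$ is a uniform permutation, and $\bar Z$, $s(Z)$ and $\pi$ are independent, with their unconditional laws. Write $\PP_z$ and $\E_z$ for this distribution and its expectation.

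In Lemmas \ref{lm_shuffle}--\ref{lm_sum} we fix a sequence $z=z_n\in\Sn$ such that $\|z\|_\infty\le3\log n$ and $\nu_z\to\nu\in\cP$ in $W_4$. All model quantities are evaluated on $x(Z,\T)$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-q})$ for every $q$, uniformly in the parameters. Polynomially many such events hold simultaneously w.o.p. One such event is
\begin{equation}\label{ms}
|\bar Z|+|s(Z)-1|\le n^{-1/2}\log n .
\end{equation}
Until the last step of Lemma \ref{lm_score} we also condition on values of $(\bar Z,s(Z))$ that satisfy (\ref{ms}), and the estimates are uniform in these values. Then $Z$ is a random ordering of $n$ fixed numbers, bounded by $4\log n$, whose empirical law tends to $\nu$. The conditional law $\lambda_t$ of $Z_t$ given $Z_1,\dots,Z_{t-1}$ is the empirical law of $Z_t,\dots,Z_n$. Put $n_0=\lceil\log^{12}n\rceil$ and $m=\lceil\log^{13}n\rceil$.

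\begin{lm}\label{lm_shuffle}
Let $g$ be a function on the sample values, $c_t$ a predictable sequence, and $f$ a function of $m$ consecutive values, all bounded by $\ell$. Then (a)--(d) hold w.o.p.
\begin{enumerate}
\item[(a)] $|\lambda_t(g)-\nu_Z(g)|\le\ell(n-t+1)^{-1/2}$ for all $t$. For $t\le n-n_0$, $\lambda_t$ lies in any prescribed $W_4$-neighborhood of $\nu$.
\item[(b)] If $|\nu_Z(g)|\le\ell/\sqrt n$, then $|\sum_tc_tg(Z_t)|\le\ell\sqrt n$.
\item[(c)] The sum of $f(Z_{t-m},\dots,Z_{t-1})$ over any $k$ consecutive indices $t>m$ is within $\ell\sqrt k$ of its mean.
\item[(d)] $\max_t\|\xi_t-\xi_t^{(m)}\|_{C^2}\le n^{-2}$.
\end{enumerate}
Furthermore:
\begin{enumerate}
\item[(e)] If $\T_n\to\T$, then $\xi_{m+1}(\T_n,\cdot)$ converges in law in $C^2(\Theta)$ to $\xi(\T,\cdot)$, and the first two moments of $w_{m+1}$ converge to those of $w$. Uniformly in $\T,\V\in\Theta$, the smallest eigenvalue of $J_n=\E(a_{m+1}a_{m+1}'+2b_{m+1}b_{m+1}')$ is at least $c$, and
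\[
\E\min\{1,|\xi_{m+1}(\T,\V)|^2\}\ge c|\T-\V|^2 .
\]
\end{enumerate}
\end{lm}
\begin{proof}
By the inequality of \cite{hoeffding} for sampling without replacement, the mean of $g$ over $k$ given positions is w.o.p.\ within $\|g\|_\infty\log n/\sqrt k$ of $\nu_Z(g)$. This gives the first claim in (a). The second follows by applying it to $z^4$ and to finitely many bounded continuous functions. For (b), apply Azuma's inequality to $\sum c_t\{g(Z_t)-\lambda_t(g)\}$, and bound $\sum c_t\lambda_t(g)$ by (a).

The sum in (c) involves at most $k+m$ positions, and a transposition changes it by at most $4m\ell$. Revealing these positions one at a time gives a martingale whose increments are at most $4m\ell$, so Azuma's inequality applies.

For (d), let $U$ be as in {\bf A2}. If $\lambda_t$ leaves $U$ at some $t\le n-n_0$, replace the inputs from that time up to $n-n_0$ by independent draws from $\nu$. By (a), w.o.p.\ nothing is replaced. Now apply {\bf A2} with $k=m$, $j\le n_0$ and $B=4\log n$, and note that $n_0\log\log n=o(m)$.

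For (e), the laws $\lambda_1,\dots,\lambda_m$ always lie in $U$, because only $m$ values of size at most $\ell$ have been removed. For fixed $k$, any $k$ consecutive inputs converge in law to $\nu^{\otimes k}$. So {\bf A3} gives the convergence of $\xi^{(k)}_{m+1}$, and {\bf A2} allows $k\to\infty$. The bound on third moments gives the convergence of the first two moments. By {\bf A5}, $\E(aa'+2bb')$ is positive definite at every $\T$: if $u'w=0$, then $u$ is a multiple of $v_\T$, and $v_\T'b=1$ forces $u=0$. The bound on $J_n$ follows by compactness.

If the last bound failed, the ratio of $\E\min\{1,|\xi_{m+1}(\T_n,\V_n)|^2\}$ to $|\T_n-\V_n|^2$ would tend to zero along some $\T_n\to\T$ and $\V_n\to\V$. When $\V\ne\T$ this contradicts {\bf A4}. When $\V=\T$, a subsequence of $\xi_{m+1}(\T_n,\V_n)/|\T_n-\V_n|$ converges in law to $(u'b,u'a)$ for a unit vector $u$. Fatou's lemma then gives $u'w=0$, which has just been excluded.
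\end{proof}

The argument for (e) also applies to i.i.d.\ inputs with laws $\nu_n\to\nu$. Hence $\cJ_\nu$ and $\cI_\nu^\circ$ are continuous on $\cP$.

Let $T$ be an invariant statistic, possibly vector-valued, that satisfies {\bf C1}(a) for a compact set $\cK\subset\cP$ containing $\nu$. Let $\ell_*$ be a power of $\log n$. Define $\cG_\T$ to be the set of data vectors for which $\ep(\T)$ satisfies (\ref{ms}) and the following hold:
\begin{enumerate}
\item[(i)] $L(\V)-L(\T)\le-\log^2n$ whenever $\sqrt n|\V-\T|\ge\ell_*$;
\item[(ii)] $\max_t|\pa\ep_t(\V)|\le\ell_*$ and $|\pa^2L(\V)|\le n\ell_*$ whenever $|\V-\T|\le n^{-1/5}$;
\item[(iii)] $|T(\ep(\V))-T(\ep(\T))|\le\ell_*(n^{-1/2}|\V-\T|+|\V-\T|^2)$ whenever $|\V-\T|\le n^{-1/5}$.
\end{enumerate}

\begin{lm}\label{lm_good}
There is a choice of $\ell_*$, depending only on the constants in {\bf A1} and {\bf C1}(a), such that $x(Z,\T)\in\cG_\T$ w.o.p., uniformly in $\T\in\Theta$. Moreover, w.o.p.,
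\begin{equation}\label{hess}
\sup_{|\V-\T|\le n^{-1/5}}|n^{-1}\pa^2L(\V)+J_n|\le n^{-1/6}.
\end{equation}
\end{lm}
\begin{proof}
Write $\xi_t=(\xi_{t1},\xi_{t2})$. Then
\begin{equation}\label{repr}
\ep_t(\V)=e^{\xi_{t1}}(Z_t+\xi_{t2}),\qquad L(\V)-L(\T)=\sum_t\big\{\xi_{t1}+\tfrac12Z_t^2-\tfrac12\ep_t(\V)^2\big\}.
\end{equation}
Apply {\bf A1} and Gronwall's inequality to a run of length at most $m+1$. This shows that $|\xi_{t1}^{(m)}|\le\ell$ on $\Theta$, and that the derivatives of $\xi_t^{(m)}$ up to order three are at most $\ell$ for $|\V-\T|\le n^{-1/5}$. By Lemma \ref{lm_shuffle}(d) and (\ref{repr}), w.o.p.\ $\ep_t(\V)$ and its first two derivatives are at most $\ell$ on this ball, and $n^{-1}\pa^2L$ is at most $\ell$ and varies by at most $\ell n^{-1/5}$ there. In particular (ii) holds.

Differentiating (\ref{score}) gives
\[
\pa^2L(\T)=\sum_t\big\{Z_t\,\pa a_t+(Z_t^2-1)\,\pa b_t-(a_t+2b_tZ_t)(a_t+b_tZ_t)'\big\}.
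\]
The summand is $-(a_ta_t'+2b_tb_t')$ plus a linear function of $H(Z_t)$ with predictable coefficients. By (\ref{ms}), $|\nu_Z(H)|\le\ell/\sqrt n$. Replace the coefficients by their restarted versions and use Lemma \ref{lm_shuffle}(b) and (c). This proves (\ref{hess}), and in the same way $|\pa L(\T)|\le\ell\sqrt n$.

To prove (iii), note that by symmetry $n\,\pa T/\pa e_t=g(Z_t)$, where $g$ is determined by the unordered sample and is bounded by $\ell$. Invariance under location and scale gives $\sum g(Z_t)=\sum Z_tg(Z_t)=0$. By Taylor's theorem,
\[
T(\ep(\V))-T(Z)=-\frac1n\sum_tg(Z_t)(a_t+b_tZ_t)'(\V-\T)+O(\ell|\V-\T|^2).
\]
Lemma \ref{lm_shuffle}(b) now yields (iii).

For $|\V-\T|\le n^{-1/5}$, put $h=\sqrt n(\V-\T)$. The bounds on the score and the Hessian give $L(\V)-L(\T)\le\ell|h|-c|h|^2$, which proves (i) in this range.

It remains to treat distant $\V$. Fix $\V\in\Gamma_n$. There is a power $\ell_0$ of $\log n$ such that w.o.p.\ $|\xi_{t1}|\le\ell_0$ for all $t$. Put $\ell_1=\ell_0\log^3n$ and
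\[
F_t=\xi_{t1}+\tfrac12Z_t^2-\tfrac12\min\{\ep_t(\V)^2,\ell_1\}.
\]
This dominates the $t$th summand in (\ref{repr}). We bound its conditional mean for $t\le n-n_0$, on the predictable event that $|\xi_{t1}|\le\ell_0$ and that $\lambda_t$ is as in Lemma \ref{lm_shuffle}(a).

If $e^{\xi_{t1}}(4\log n+|\xi_{t2}|)\le\sqrt{\ell_1}$, the truncation is inactive. The conditional mean is then
\[
\xi_{t1}+\tfrac12-\tfrac12e^{2\xi_{t1}}(1+\xi_{t2}^2)+O\big(\ell(n-t)^{-1/2}\big)\le-c\min(1,|\xi_t|^2)+\ell(n-t)^{-1/2}.
\]
In the other case we use that $\nu$ has no atoms. For a small enough neighborhood of $\nu$ and a small $c$, we have $\lambda_t\{z:|z+y|\ge c(1+|y|)\}\ge1/2$ for all real $y$. So $\ep_t(\V)^2\ge c\ell_1/\log^2n$ with conditional probability at least $1/2$, and the conditional mean of $F_t$ is at most $\ell_0+1-c\ell_0\log n\le-1$.

The last $n_0$ terms contribute at most $\ell$. Azuma's inequality and Lemma \ref{lm_shuffle}(c)--(e) now give, w.o.p.,
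\[
L(\V)-L(\T)\le-cn|\V-\T|^2+\ell\sqrt n\qquad\text{for all }\V\in\Gamma_n .
\]
By Lemma \ref{lm_net}, no $\V\in\Theta$ with $|\V-\T|\ge n^{-1/5}$ can then satisfy $L(\V)\ge L(\T)-\sqrt n$. This completes the proof of (i).
\end{proof}

Put $\gamma=1/\{13(d+1)\}$, $\delta=n^{-\gamma}$ and $S=n^{-1/2}\pa L(\T)$.

\begin{lm}\label{lm_score}
The matrix $\cI_\nu^\circ$ is positive definite. For every fixed nondegenerate parallelepiped $B\subset\R^d$, uniformly in $|\T-\T_0|\le2\ell_*/\sqrt n$,
\[
\delta^{-d}\,\PP_z(S\in\delta B)\to(2\pi)^{-d/2}(\det\cI^\circ_\nu)^{-1/2}\,\mathrm{vol}(B).
\]
\end{lm}
\begin{proof}
By Lemma \ref{lm_shuffle}(d) we may replace $w_t$ by its restarted version, which is bounded by $\ell$ and still satisfies $v_\T'w_t=(0,1)$. Put $\bar w=\E w_{m+1}$, $\bar H_t=\lambda_t(H)$ and $Y=n^{-1/2}\sum H(Z_t)$. Note that $Y$ is a one-to-one function of $(\bar Z,s(Z))$. We have
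\[
S=\bar wY+M+n^{-1/2}\sum_t(w_t-\bar w)\bar H_t,\qquad M=n^{-1/2}\sum_t(w_t-\bar w)\{H(Z_t)-\bar H_t\}.
\]

We first show that the last term of $S$ is $O(\ell n^{-1/4})$ w.o.p. By Lemma \ref{lm_shuffle}(a), $|\bar H_t|\le\ell(n-t+1)^{-1/2}$. Divide the indices into blocks of length $\lceil\sqrt n\rceil$, numbered $j=0,1,\dots$ from the end. Block $0$ contributes at most $\ell n^{1/4}$ to the sum. Inside any block, the partial sums of $w_t-\bar w$ and of $H(Z_t)$ are at most $\ell n^{1/4}$, by Lemma \ref{lm_shuffle}(c). Hence on block $j\ge1$ the value $\bar H_t$ is at most $\ell j^{-1/2}n^{-1/4}$ and varies by at most $\ell j^{-1}n^{-1/4}$. This block contributes at most $\ell(j^{-1/2}+j^{-1}n^{1/4})$. Summing over $j\le\sqrt n$ proves the claim.

Let $A$ be a fixed $(d-1)\times d$ matrix whose rows complete $v_{\T_0}'$ to a basis. Then $v_\T'S=Y_2$ exactly. The vector $AM$ is the terminal value of a martingale with increments at most $\ell/\sqrt n$. By Lemma \ref{lm_shuffle}(a) and (c), its predictable quadratic variation is w.o.p.\ within $\ell/\sqrt n$ of
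\[
\Sigma_n=\E\big[A(w_{m+1}-\bar w)D_n(w_{m+1}-\bar w)'A'\big],
\]
where $D_n$ is the covariance matrix of $H$ under $\nu_Z$. By Lemma \ref{lm_shuffle}(e), uniformly in $\T$ and in the conditioning,
\[
\bar w\to\E w,\qquad\Sigma_n\to\Sigma=\E\big[A(w-\E w)D_\nu(w-\E w)'A'\big],\qquad
D_\nu=\begin{pmatrix}1&\kappa_3\\ \kappa_3&2+\kappa_4\end{pmatrix}.
\]
The matrix $D_\nu$ is positive definite because $\nu$ has a density. So $\Sigma$ is positive definite by {\bf A5}.

We use the following bound of \cite{heyde}. If a martingale has differences $\Delta_t$, variance one and predictable quadratic variation $V$, its Kolmogorov distance from $N(0,1)$ is at most $C\{\sum\E\Delta_t^4+\E(V-1)^2\}^{1/5}$. For every projection of $AM$ on a unit vector, this distance is at most $n^{-1/6}$ after normalization. The variances are bounded, so the Wasserstein-1 distance is $O(n^{-1/12})$. Hence the characteristic functions of $AM$ and of $\zeta\sim N(0,\Sigma_n)$ differ at $u$ by at most $C|u|n^{-1/12}$.

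Let $k$ be a smooth compactly supported function on $\R^d$. Apply Fourier inversion in its first $d-1$ arguments, and then integrate over $(\bar Z,s(Z))$. This gives
\[
\E_z\,k\big((AS,v_\T'S)/\delta\big)=\E\big[k\big((\zeta+A\bar wY,\ Y_2)/\delta\big);\ (\ref{ms})\text{ holds}\big]+O(n^{-1/12}/\delta),
\]
and the error is $o(\delta^d)$. If $\varphi$ and $\chi_{n-1}$ are the $N(0,1)$ and $\chi^2_{n-1}$ densities, then $Y$ has density $\varphi(y_1)\sqrt n\,\chi_{n-1}(n+\sqrt n\,y_2-y_1^2)$. This is at most $C\varphi(y_1)$, and it converges locally uniformly to the $N(0,D_0)$ density, where $D_0=\mathrm{diag}(1,2)$. By dominated convergence in $y_1$, the density of $(\zeta+A\bar wY,Y_2)$ on the event (\ref{ms}), taken at points that tend to zero, converges to the density at zero of the image under $(A',v_{\T_0})'$ of a centered normal law. The covariance matrix of that law is
\[
\E\big[(w-\E w)D_\nu(w-\E w)'\big]+(\E w)D_0(\E w)'=\cI^\circ_\nu ,
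\]
and it is nonsingular because $\Sigma$ is. Finally, approximate the indicator of the image of $B$ from inside and outside by smooth functions, and use $v_\T\to v_{\T_0}$.
\end{proof}

Let $Q=[-1/2,1/2)^d$. Let $\Gamma_n'$ consist of the points $\T=\T_0+h/\sqrt n$ with $h\in\delta\mathbb Z^d$ and $|h|\le2\ell_*$. The cells $Q_\T=\T+\delta Q/\sqrt n$ are disjoint and lie in the interior of $\Theta$. Define
\[
r_n(z)=\sum_{\T\in\Gamma_n'}\E_z\big[\Lambda_\T\,1\{\hat\T\in Q_\T\}\,1\{x(Z,\T)\in\cG_\T\}\big].
\]

\begin{lm}\label{lm_sum}
$r_n(z)\to\rho(\nu)$.
\end{lm}
\begin{proof}
On $\cG_\T$, property (i) puts $\hat\T$ within $\ell_*/\sqrt n$ of $\T$, so $\pa L(\hat\T)=0$. If also $\hat\T\in Q_\T$, then (ii) gives $\Lambda_\T\le e^{L(\hat\T)-L(\T)}\le2$. We may therefore restrict every term to any event that holds w.o.p., and in particular to (\ref{hess}).

By (\ref{hess}) and Lemma \ref{lm_shuffle}(e), $S=(\cJ_\nu+o(1))\sqrt n(\hat\T-\T)$. Hence, for each fixed $\eta>0$,
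\[
\{S\in(1-\eta)\delta\cJ_\nu Q\}\subset\{\hat\T\in Q_\T\}\subset\{S\in(1+\eta)\delta\cJ_\nu Q\}
\]
on the event under consideration. On the largest of these sets $|h'S|=o(1)$, and Taylor's theorem gives $\log\Lambda_\T=-(1+o(1))h'\cJ_\nu h/2+o(1)$, uniformly over $\Gamma_n'$. Apply Lemma \ref{lm_score}, pass to the limit in the Riemann sum over $h$, and let $\eta\downarrow0$. We obtain
\[
r_n(z)\to\frac{\det\cJ_\nu}{(2\pi)^{d/2}(\det\cI_\nu^\circ)^{1/2}}\int_{\R^d}e^{-h'\cJ_\nu h/2}\,dh=\rho(\nu).\qedhere
\]
\end{proof}

We now return to unconditional probabilities. Let $\cK\subset\cP$ be compact, and let $\eta_n\to0$ with $\eta_n\ge n^{-1/4}$. Put $\epsilon_n=n^{-1-\gamma/2}$ and
\[
\cR_j=\{z\in\Sn:\ \|z\|_\infty\le j\log n,\ W_4(\nu_z,\cK)\le j\eta_n\},\qquad j=1,2,3 .
\]

\begin{lm}\label{lm_sandwich}
Let $T$ be invariant, possibly vector-valued, and satisfy {\bf C1}(a). Uniformly over Borel sets $A$,
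\begin{align}
\PP(\hat e^*\in\cR_2,\ T(\hat e)\in A)&\le\big(\max_\cK\rho+o(1)\big)\,\PP(Z^*\in\cR_3,\ T(Z)\in A^{\epsilon_n})+e^{-cn\log n},\label{upper}\\
\PP(T(\hat e)\in A^{\epsilon_n})&\ge\big(\min_\cK\rho-o(1)\big)\,\PP(Z^*\in\cR_3,\ T(Z)\in A).\label{lower}
\end{align}
\end{lm}
\begin{proof}
Every sequence $z_n\in\cR_3$ has a subsequence whose empirical laws converge to a member of $\cK$. Lemmas \ref{lm_good} and \ref{lm_sum} therefore imply that, for every $q$ and uniformly in $z\in\cR_3$ and $\T\in\Theta$,
\begin{equation}\label{unif}
\PP_z(x(Z,\T)\notin\cG_\T)=O(n^{-q}),\qquad\min_\cK\rho-o(1)\le r_n(z)\le\max_\cK\rho+o(1).
\end{equation}

For $\T\in\Gamma_n'$, consider the event that $\hat\T\in Q_\T$, $X\in\cG_\T$, $\ep(\T)^*\in\cR_3$ and $T(\ep(\T))\in A$. These events are disjoint. By (iii), each of them implies $T(\hat e)\in A^{\epsilon_n}$. By (\ref{com}), their probabilities add up to $\E[r_n(Z^*);\ Z^*\in\cR_3,\ T(Z)\in A]$. This proves (\ref{lower}).

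For (\ref{upper}), let $E=\{z\in\cR_3:T(z)\in A^{\epsilon_n}\}$. On the event to be bounded we may assume (\ref{fine}), so that $\tilde e^*\in E$ and $\Lambda_{\tilde\T}\le2$. If $X\in\cG_{\tilde\T}$ and $\sqrt n|\tilde\T-\T_0|\ge\ell_*$, then $\Lambda_{\tilde\T}\le e^{-\log^2n}$ by (i). Sum (\ref{com}) over the fine net $\Gamma_n$ and use (\ref{unif}). This shows that the part of the event on which $X\notin\cG_{\tilde\T}$ or $\sqrt n|\tilde\T-\T_0|\ge\ell_*$ has probability at most
\[
n^C\big\{O(n^{-q})+e^{-\log^2n}\big\}\,\PP(Z^*\in E)=o(1)\,\PP(Z^*\in E).
\]
On the remaining part, $\hat\T\in Q_\T$ for some $\T\in\Gamma_n'$. Properties (ii) and (iii) at $\tilde\T$ then give $\ep(\T)^*\in E$ and $\Lambda_\T\le2$. Now sum (\ref{com}) over $\Gamma_n'$, and use (\ref{unif}) again to insert the indicator of $\cG_\T$. The probability of the remaining part is at most $\E[r_n(Z^*)+o(1);\ Z^*\in E]$, and (\ref{upper}) follows.
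\end{proof}

\noindent{\bf Proof of Theorem \ref{thm_main}}\\
By {\bf C2}, we can let $\eta_n\to0$ so slowly that $\PP(Z^*\in E_n^{\,n^{-8}}\setminus\cR_1)=O(n^{-q}p_n)$ for every $q$. Theorem \ref{thm_ldp}(a) and $p_n\ge e^{-Cn}$ then give $\PP(T_n(\hat e)\ge x_n,\ \hat e^*\notin\cR_2)=o(p_n)$. In view of Lemma \ref{lm_sandwich}, it is enough to prove that
\begin{equation}\label{flow}
\begin{aligned}
\PP(Z^*\in\cR_3,\ T_n(Z)\ge x_n-\epsilon_n)&\le(1+o(1))\,p_n,\\
\PP(Z^*\in\cR_3,\ T_n(Z)\ge x_n+\epsilon_n)&\ge(1-o(1))\,p_n .
\end{aligned}
\end{equation}
Let $D$ be the set of vectors $e$ that satisfy (\ref{ms}) and have $e^*\in\cR_3$. On $D$ define $\Psi(e)=e+\beta_n\,n\nabla T_n(e)$, where $\beta_n=n^{-1-\gamma/4}$. By {\bf C1}, $\|\Psi(e)-e\|_\infty\le\ell\beta_n$ and
\[
T_n(\Psi(e))-T_n(e)\ge\beta_n/\ell-\ell\beta_n^2\ge\epsilon_n .
\]
Two points with the same image are within $2\ell\beta_n$ of each other in the maximum norm, and $\Psi-\mathrm{id}$ is a strict contraction on the segment joining them. So $\Psi$ is injective. Its Jacobian determinant, and the ratio of the Gaussian densities at $\Psi(e)$ and $e$, are both $\exp\{O(n\ell\beta_n)\}=1+o(1)$. Therefore $\PP(Z\in\Psi(B))=(1+o(1))\PP(Z\in B)$, uniformly over Borel sets $B\subset D$.

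The event (\ref{ms}) is independent of $Z^*$, and its probability tends to one. Taking $B=D\cap\{T_n\ge x_n-\epsilon_n\}$ gives the first inequality in (\ref{flow}). For the second, take $B=D\cap\{e^*\in\cR_1,\ T_n\ge x_n\}$, and note that $\Psi(e)^*\in\cR_3$ on this set. \hfill$\Box$\\

\noindent{\bf Proof of Theorem \ref{thm_ldp}(b)}\\
The set $\mathcal M$ of laws with mean zero and second moment at most one is weakly compact, and it contains $\nu_z$ for all $z\in\Sn$. On $\mathcal M$ we have $I(\nu)=\frac12\log(2\pi e)-\mathsf h(\nu)$, where $\mathsf h$ is the differential entropy. For $\sigma>1$ put $c_\sigma=\log\sigma-\frac12+\frac1{2\sigma^2}$, and let $\KL_\sigma$ be the divergence from $N(0,\sigma^2)$. Then
\[
\KL_\sigma(\nu)-c_\sigma=I(\nu)-\{1-\nu(z^2)\}/(2\sigma^2),\qquad\nu\in\mathcal M .
\]
Letting $\sigma\to\infty$ shows that $I$ is lower semicontinuous, and hence good.

For the upper bound, the event $\{|\sigma\bar Z|\le1/n,\ |s(\sigma Z)-1|\le1/n\}$ is independent of $Z^*$ and has probability $e^{-nc_\sigma+o(n)}$. On this event $\nu_{\sigma Z}$ and $\nu_{Z^*}$ are within $o(1)$ of each other. Sanov's theorem for $\sigma Z$ gives, for closed $F$,
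\[
\limsup n^{-1}\log\PP(\nu_{Z^*}\in F)\le-\inf_{F\cap\mathcal M}(\KL_\sigma-c_\sigma).
\]
Let $\sigma\to\infty$ to get the upper bound for $\nu_{Z^*}$. Part (a) and the goodness of $I$ transfer it to $\nu_{\hat e^*}$.

For the lower bound, first let $\nu\in\cP$ have finite $\KL(\nu)$ and sub-Gaussian tails. Let $T(e)=\nu_{e^*}(f)$, where each of the finitely many components of $f$ is either smooth with compact support or a polynomial. This statistic satisfies {\bf C1}(a). Take $\cK=\{\nu\}$, and let $\eta_n\to0$ slowly. For each $\eta>0$, the event $\{e^*\in\cR_3,\ |T(e)-\nu(f)|\le\eta/2\}$ has $\nu^{\otimes n}$-probability tending to one. By the law of large numbers for the log-likelihood ratio, its Gaussian probability is at least $e^{-n\KL(\nu)-o(n)}$. So (\ref{lower}) gives
\begin{equation}\label{tilt}
\liminf n^{-1}\log\PP\big(|\nu_{\hat e^*}(f)-\nu(f)|\le\eta\big)\ge-\KL(\nu)=-I(\nu).
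\end{equation}
Now let $\nu$ be any law with $I(\nu)<\infty$. Condition it on a long interval, recenter it, and shrink it slightly. This gives a compactly supported law with variance less than one, which is close to $\nu$ weakly and in entropy. Mix in a small proportion of a centered normal law, whose variance is chosen to make the total variance one. That variance exceeds one, so by concavity the entropy falls by an arbitrarily small amount at most. The resulting law is of the type covered by (\ref{tilt}). This proves the lower bound for every open set containing $\nu$. \hfill$\Box$\\

\noindent{\bf Proof of Theorem \ref{thm_im}}\\
(a) Put $q_y=(1-yH_4)^2$. If $0<\nu(H_4^2)<\infty$, then
\begin{equation}\label{var}
1-\tau(\nu)=\min_y\nu(q_y),\qquad\text{with the minimum at }y=\nu(H_4)/\nu(H_4^2).
\end{equation}
Suppose that $\nu$ is standardized and $\tau(\nu)\ge x$. Then $\nu(q_y)\le1-x$, while $\nu(|z|\le2/\sqrt x)\ge1-x/4$. This forces $|y|\ge y_0$ for some $y_0=y_0(x)>0$. Since $y^2\nu(H_4^2)=\tau(\nu)\le1$, the eighth moment of $\nu$ is at most a constant depending on $x$. It follows that
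\[
G_x=\{\nu\text{ standardized}:\ \tau(\nu)\ge x\ \text{ or }\ \nu(H_4^2)=0\}
\]
is compact, both weakly and in $W_4$. Indeed, $\nu(H_4)$ is continuous along weakly convergent sequences in $G_x$, and $\nu(H_4^2)$ is lower semicontinuous. Laws with $\nu(H_4^2)=0$ are discrete, so $R(x)=\min_{G_x}\KL$, and $\cK_x$ is compact and nonempty. We have $R(x)>0$ because $N(0,1)\notin G_x$. We have $R(x)<\infty$ because standardized smoothings of the uniform law on $\{-1,1\}$ have $\tau$ close to one. Compactness and lower semicontinuity also show that $R$ is left continuous.

Let $\nu\in\cK_x$, with $y$ as in (\ref{var}). Choose a bounded set of positive measure on which the density of $\nu$ lies between two positive constants. The functions $1,z,z^2,q_y$ are linearly independent on it. A bounded perturbation supported there can therefore change their four integrals by any prescribed amounts of size $O(\eta)$, while changing $\KL$ by $O(\eta)$. This has two consequences. First, $\nu$ has full support. Otherwise we could put mass $\eta$ on an empty interval and restore the four integrals, which would change $\KL$ by $\eta\log\eta+O(\eta)<0$. Thus $\cK_x\subset\cP$. Second, there are standardized laws with $\tau>x$ and with $\KL$ arbitrarily close to $R(x)$, so $R$ is right continuous. Changing measure to these laws, and applying the upper bound for $\nu_{Z^*}$ to $G_x$, we obtain
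\begin{equation}\label{pn}
p_n=\PP(\tau(\nu_{Z^*})\ge x)=e^{-nR(x)+o(n)} .
\end{equation}

We next check {\bf C1}. Near $\cK_x$, both $|\nu_{e^*}(H_4)|$ and $\nu_{e^*}(H_4^2)$ are bounded away from zero. The statistic is then a smooth function of the first eight sample moments, each of which is at most $\ell$. This gives {\bf C1}(a). The derivative $n\,\pa T_n/\pa e_t$ is a polynomial in $e_t$ of degree seven. Its leading coefficient is $-8T_n/\{s(e)^8\nu_{e^*}(H_4^2)\}$, which is at least $1/\ell$ in absolute value. By compactness and full support, $\nu_e$ gives mass at least $c$ to each of eight fixed, bounded, separated intervals. Lagrange interpolation then bounds the $L^2(\nu_e)$ norm of the polynomial below by a constant times its leading coefficient. This gives {\bf C1}(b).

We now check {\bf C2}. Choose $\eta_1>0$ so small that $\PP(\nu_{Z^*}(H_4^2)\le\eta_1)\le e^{-n(R(x)+1)}$. This is possible by the upper bound for $\nu_{Z^*}$, because these closed sets of laws decrease to a set of discrete laws. If $z\in\Sn\cap E_n^{\,n^{-8}}$ and $\nu_z(H_4^2)>\eta_1$, then $\tau(\nu_z)\ge x-1/n$, since a change of $n^{-8}$ in $z$ changes the vector $(H_4(z_t))_t$ by $O(n^{-6})$. For each $\eta>0$, compactness gives an $x'<x$ such that the minimum of $\KL$ over $G_{x'}\cap\{W_4(\cdot,\cK_x)\ge\eta\}$ exceeds $R(x)$. By (\ref{pn}), this proves the part of {\bf C2} that concerns $W_4$.

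For the part that concerns outliers, let $z\in\Sn$ satisfy $\tau(\nu_z)\ge x-1/n$, $\nu_z(H_4^2)>\eta_1$ and $K:=|z_1|>\log n$. The minimizer $y$ in (\ref{var}) is bounded above and below in absolute value, and $\sum z_t^8\le Cn$. In particular $K\le Cn^{1/8}$. Let $z^\dagger\in\Sn$ be any point with $|z_1^\dagger|\le1$ whose last $n-1$ coordinates have the same standardization as those of $z$. Then $|z_t^\dagger-z_t|\le CK^2(1+|z_t|)/n$ for $t\ge2$, and hence
\[
\sum_tq_y(z_t^\dagger)\le\sum_tq_y(z_t)-cK^8+CK^2\le n(1-x).
\]
So $\tau(\nu_{z^\dagger})\ge x$. The standardization of $(Z_2,\dots,Z_n)$ is independent of $Z_1^*$. Summing over the position of the outlier, we find that the probability of all such $z$ is at most
\[
n\,\frac{\PP(|Z_1^*|>\log n)}{\PP(|Z_1^*|\le1)}\,p_n=O(n^{-q}p_n)\qquad\text{for every }q.
\]
This proves {\bf C2}. Theorem \ref{thm_main} and (\ref{pn}) complete the proof of (a).

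(b) Put $u=H_4/\sqrt{24}$. Under $N(0,1)$ it has mean zero, variance one and third moment $g=1728/24^{3/2}=6\sqrt6$, and it is orthogonal to $z^2-1$. We have $e^{v-v^2/2}=1+v-v^3/3+O(v^4)$ uniformly in real $v$. Hence, as $y\to0$,
\[
N(y):=\int e^{yu-y^2u^2/2}\varphi\,dz=1-gy^3/3+O(y^4).
\]
The symmetric law with density $e^{yu-y^2u^2/2}\varphi/N(y)$ has variance $1+O(y^3)$. Under it, $u$ has mean $y+O(y^3)$ and second moment $1+gy+O(y^3)$. Rescaling this law to variance one preserves these expansions and does not increase $\KL$. The rescaled law therefore satisfies
\[
\tau=y^2-gy^3+O(y^4),\qquad\KL\le\tau/2+gy^3/3+O(y^4).
\]
Choose $y<0$ with $\tau=x$. This gives $R(x)\le x/2-gx^{3/2}/3+O(x^2)$.

Conversely, let $\nu\in\cK_x$. Then $\tau(\nu)=x$, since otherwise mixing with $N(0,1)$ would lower $\KL$. Put $y=\nu(u)/\nu(u^2)$, so that $y^2\nu(u^2)=y\,\nu(u)=x$. As $x\downarrow0$, the minimizers tend weakly to $N(0,1)$. Hence $\nu(u^2)\ge1-o(1)$ and $|y|\le(1+o(1))\sqrt x$. The variational inequality for $\KL$ gives
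\[
R(x)\ge\nu(yu-y^2u^2/2)-\log N(y)=x/2+gy^3/3+O(x^2).
\]
Comparing the two bounds shows that $y=-(1+o(1))\sqrt x$. This proves the expansion of $R$, because $g/3=2\sqrt6$. It also gives the expansion of $\kappa_4(\nu)=\sqrt{24}\,x/y$.

(c) Let $\nu_k=(1-k^{-3})N(0,v_k)+k^{-3}N(0,k^2)$, where $v_k\to1$ is chosen to make the variance one. Then $\kappa_4(\nu_k)\to\infty$, and $\KL(\nu_k)\to0$ by the convexity of $\KL$. Apply (\ref{tilt}) with $f(z)=z^4$, and let $k\to\infty$. \hfill$\Box$

\subsection{Proofs for Subsection \ref{Sec:3_1}}

\noindent{\bf Proof of Theorem \ref{thm_tma}}\\
Put $I_t=1\{X_t\le u\}$ and $A_t(\T)=\phi+\psi I_t$. By compactness, $|A_t|\le r<1$. The unscaled residuals $\eta_t=\sigma\ep_t$ satisfy $\eta_t=X_t-A_{t-1}\eta_{t-1}$, and $\mu_t=X_t-\eta_t$. Differentiating this contracting recursion gives {\bf A1}. It also gives $|a_t|\le C\sum_{i\ge1}r^i|e_{t-i}|$ along $x(e,\T)$, so $\E|w_t|^3\le C$.

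To verify the rest of {\bf A2}, compare the original series $X$ with the restarted series $X^\dagger$. If $|e_{s-1}|<1$ and $e_s<u/\sigma-1$, both are below $u$ at time $s$, and they coincide at all later times. Since $\nu$ has full support, each of these two inequalities has conditional probability at least $c$ when $U$ is small. So such an $s$ occurs in the first quarter of the window, except with probability $Ce^{-ck}$. Solving the recursion gives
\[
\mu_t(\V)=\sum_{i\ge1}(-1)^{i-1}A_{t-1}(\V)\cdots A_{t-i}(\V)X_{t-i}.
\]
When the coupling has occurred, $\|\xi_t-\xi_t^{(k)}\|_{C^2}$ is therefore at most $C\sum_{i\ge3k/4}i^2r^i(|X_{t-i}|+|X^\dagger_{t-i}|)$. This has mean $O(e^{-ck})$, and Markov's inequality gives {\bf A2}. Condition {\bf A3} holds at every input for which no $X_s$ equals $u$, and the other inputs form a null set.

In the stationary version both regimes have positive probability, because $\nu$ has full support. If $\xi(\T,\V)=0$ a.s., the two scale parameters agree and $\eta_t(\V)=\sigma e_t$ for all $t$. Then $\{A_t(\V)-A_t(\T)\}e_t=0$, so $\V=\T$. This is {\bf A4}.

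For {\bf A5}, take $v_\T=(0,0,2\sigma^2)'$. The vector $b_t$ is constant, and $a_t=(1,I_{t-1},0)'e_{t-1}-A_{t-1}a_{t-1}$. If $y'a_t$ is constant for a vector $y$, then $(y_1+y_2I_{t-1})e_{t-1}$ takes at most two values. Since $\nu$ has no atoms, $y_1=y_2=0$. Finally, the constancy of $b$ gives $\cI_\nu^\circ=\cJ_\nu$, so $\rho\equiv1$. \hfill$\Box$

\subsection{Proofs for Subsection \ref{Sec:3_2}}

\noindent{\bf Proof of Theorem \ref{thm_garch}}\\
Solving the recursion gives
\[
\sigma_t^2(\V)=\sum_{i=0}^{t-1}\{c_{0i}(\V)+c_{1i}(\V)X_{t-i}^2\},\qquad c_{10}=0 .
\]
Here $c_{0i}$ and $c_{1i}$ are polynomials in $\V$, of degree at most $i+1$ and with nonnegative coefficients. They are bounded on $\Theta$ by $Cr^i$ for some $r<1$. The coordinates of $\V$ are bounded away from zero, so the $j$th derivatives of either polynomial are at most $C(i+1)^j$ times the polynomial itself. This proves {\bf A1}.

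Choose $U$ so small that $\lambda(z^2)\sum\alpha_i+\sum\beta_j$ is bounded away from one for $\lambda\in U$ and $\T\in\Theta$. Then $\E X_s^2\le C$ for $s<t-j$. The variances of the original series exceed those of the restarted series, and after the restart their differences satisfy the recursion without $\omega$. The mean differences therefore decay geometrically up to time $t-j$. Each later step multiplies these bounds by at most $CB^2$. Writing $\sigma_t^{\dagger}$ for the restarted version, we obtain
\[
\E\|\sigma_t^2(\cdot)\|_{C^2}\le CB^{Cj},\qquad\E\|\sigma_t^2(\cdot)-\sigma_t^{\dagger2}(\cdot)\|_{C^2}\le CB^{Cj}e^{-ck}.
\]
Both functions are bounded away from zero, so Markov's inequality gives the first part of {\bf A2} for their logarithms. Each term of the sum for $\sigma_t^2$ is at most $\sigma_t^2$, so
\[
|b_t|\le C\sum_{i\ge0}(i+1)r^i+C\sum_{i\ge1}(i+1)\min\{1,r^iX_{t-i}^2\}.
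\]
The third moment of the minimum is at most $Cr^i$, and Minkowski's inequality gives $\E|b_t|^3\le C$. Condition {\bf A3} is immediate.

\citet[proofs of Theorems 2.1 and 2.2]{francq} establish the following for a strictly stationary GARCH model with positive coefficients, no common root, and standardized innovations whose square is nondegenerate with finite variance. The equality $\sigma_t^2(\V)=\sigma_t^2(\T)$ a.s.\ implies $\V=\T$, and $M=\E(bb')$ is nonsingular. The first fact is {\bf A4}. For fixed data, $\sigma_t^2$ is homogeneous of degree one in $(\omega,\alpha_1,\dots,\alpha_p)$. Hence $v_\T=2(\omega,\alpha_1,\dots,\alpha_p,0,\dots,0)'$ satisfies $v_\T'b_t=1$, while $a_t=0$. If $u'b$ equals a constant $k$, then $(u-kv_\T)'b=0$, so $u=kv_\T$. This is {\bf A5}.

Put $\bar b=\E b$. Then $Mv_{\T_0}=\bar b$ and $\bar b'M^{-1}\bar b=1$. With $d=p+q+1$,
\[
\det\cJ_\nu=2^d\det M,\qquad\det\cI_\nu^\circ=\det\{(2+\kappa_4)M-\kappa_4\bar b\bar b'\}=2(2+\kappa_4)^{d-1}\det M .
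\]
This gives the formula for $\rho$. \hfill$\Box$

\subsection{Proofs for Subsection \ref{Sec:3_3}}

\noindent{\bf Proof of Theorem \ref{thm_dar}}\\
Here $a_t=(X_{t-1}/\sigma_t,0,0)'$ and $b_t=(0,1,X_{t-1}^2)'/(2\sigma_t^2)$. All the derivatives in {\bf A1} are bounded. Moreover, $\xi_t(\T,\cdot)$ is a bounded Lipschitz function of $X_{t-1}$ with values in $C^2(\Theta)$, and it is continuous in $\T$. This gives {\bf A1}, {\bf A3} and the moment bound in {\bf A2}.

Two series driven by the same inputs satisfy
\[
X_s-X_s^\dagger=(\phi+c_s\sqrt\alpha\,e_s)(X_{s-1}-X^\dagger_{s-1}),
\]
where $c_s$ is predictable and $|c_s|\le1$. When $U$ is small, the conditional second moment of the first factor is at most some $r<1$, because $\phi^2+\alpha<1$ on $\Theta$. In the same way, $\E(X_s^2\mid\text{past})\le rX_{s-1}^2+C$. Each of the last $j$ steps multiplies the difference by at most $2B$. Markov's inequality now gives {\bf A2}.

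The stationary $X$ has a density. Conditions {\bf A4} and {\bf A5}, with $v_\T=2(0,\omega,\alpha)'$, therefore follow from the explicit forms of $\xi$, $a$ and $b$.

The ratio in (\ref{rho}) is unchanged when $w$ is multiplied on the left by an invertible matrix. We may thus take the rows of $w$ to be $(f,0)$, $(0,f^2-\E f^2)$ and $(0,1)$. Then $\cJ_\nu=\mathrm{diag}(\E f^2,\ 2\var(f^2),\ 2)$. The matrix $\cI_\nu^\circ$ is obtained from it by adding $\kappa_4\var(f^2)$ to the $(2,2)$ entry and $\kappa_3\cov(f,f^2)$ to the $(1,2)$ and $(2,1)$ entries. Taking determinants gives the result. \hfill$\Box$

\end{document}
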